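# Fitting Gaussians in Total Variation and Jensen–Shannon Divergence: No Spurious Optima and Global Convergence on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training, variational inference and minimum-distance estimation all fit a model by minimizing an $f$-divergence. For total variation and Jensen–Shannon divergence, this objective is nonconvex even when the model is Gaussian. We prove that for every log-concave target, in every dimension, it has exactly one stationary point, which is its global minimizer. No smoothness or symmetry of the target is needed. The result covers a broad class of bounded $f$-divergences, but it is false for some weighted sums of two $\alpha$-divergences. We also show that natural gradient descent on a smoothed objective finds a Gaussian within $\varepsilon$ of the best one. Its iteration count is polynomial in $1/\varepsilon$ and the logarithm of the initial overlap, with no other dependence on the dimension or the target. The main tool is a new weighted Poincaré inequality for the overlap of a Gaussian and a log-concave density.

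## 1 Introduction

Bounded divergences are standard objectives for fitting a distribution. A generative adversarial network (GAN) with an optimal discriminator minimizes Jensen–Shannon divergence [8], and its variants minimize other $f$-divergences [16]. Minimum total variation estimation is a classical approach to robustness [5, 7].

These objectives saturate when the model and the target barely overlap, so they are not convex. Moreover, the target rarely belongs to the model. For Kullback–Leibler (KL) divergence, the basic misspecified case with a global theory is a Gaussian model and a log-concave target [1, 12]. The corresponding question for bounded divergences is:

> *When a Gaussian is fitted to a log-concave target in total variation or Jensen–Shannon divergence, is the best fit unique, and can local search stop anywhere else?*

Earlier guarantees assume that the minimizer is unique, require a Gaussian or elliptical target, or establish only convergence to a stationary point. We answer the question for all log-concave targets.

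**Our contributions.**

- *Can local search get stuck?* No. There is a single stationary point, and it is the global minimizer (Theorem 3.2). A monotone transform of the objective is geodesically convex in the covariance once the mean is optimized (Theorem 3.1).
- *Does the choice of divergence matter?* Yes. Our condition holds for total variation, Jensen–Shannon, Le Cam and Hellinger. However, some smooth, strictly convex $f$ has a spurious local minimum when the target is uniform on a cube (Proposition 3.4).
- *How quickly can the best fit be approached?* A smoothed objective satisfies a dimension-free gradient inequality. This gives a global iteration bound for natural gradient descent (Theorem 4.1 and Corollary 4.2).

### 1.1 Related Work

**Guarantees for divergence minimization.** Feizi et al. [6] study GANs with linear generators and Gaussian data. For $\alpha$-divergences, Daudel et al. [4] give monotone algorithms. Guilmeau et al. [9] prove that limit points are stationary, with geometric rates when the target is in the model or the divergence is forward KL. Multimodal targets can produce several local minima [14].

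**Uniqueness and symmetry.** Margossian, Rankin and Saul [13] show that $f$-divergence minimizers recover the mean and correlations of unimodal elliptical targets. Their uniqueness result for the location requires strictly convex $f$, which excludes total variation. They also describe work of Marks et al. that treats general symmetries under the assumption that the minimizer is unique. We prove that assumption in our setting. Their results allow heavy tails and non-Gaussian models, which ours do not.

**Comparison with the (B)-theorem.** Cordero-Erausquelin, Fradelizi and Maurey [2] proved that the Gaussian measure of $e^{tS}K$ is log-concave in $t$ for a symmetric convex set $K$ and a symmetric matrix $S$. This fails without symmetry of $K$ [15]. Paouris and Pathak [17] give a non-symmetric version that allows recentering. Cordero-Erausquelin and Rotem [3] treat symmetric sets under other radial measures through weighted Poincaré inequalities.

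These results integrate a product of two functions, as $\alpha$-divergences do. The overlaps for total variation and Jensen–Shannon do not factor, and they need not be strongly log-concave. We use the second-variation method of [2] together with a new inequality, Lemma A.1. Its proof borrows two ideas: an auxiliary weight in Reilly's formula, as in Xia and Xiong [18], and the use of the covariance to improve a spectral gap, as in Klartag [10].

## 2 Modeling Divergence-Based Fitting: the Gaussian Case

Let $p=e^{-V}$ be a probability density on $\mathbb R^d$, where $V$ is convex and lower semicontinuous and may equal $+\infty$. We minimize
$$D(q)=\int q\,f(p/q)$$
over nondegenerate Gaussians $q=N(m,\Sigma)=e^{-W}$. Here $f$ is convex and not affine, and $f(1)=0$. We assume that the divergence is bounded: $f(0):=f(0+)$ and $f'(\infty):=\lim_{t\to\infty}f(t)/t$ are finite.

**Overlap.** Define
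$$M(a,b)=f'(\infty)\,a+f(0)\,b-b\,f(a/b),$$
with $M=0$ when $ab=0$. This function is continuous, concave, homogeneous of degree one, nondecreasing in each variable, and positive when $ab>0$. Put
$$F(q)=\int M(p,q)=M(1,1)-D(q),\qquad \Phi(q)=-\log F(q).$$
Minimizing $D$ is equivalent to minimizing $\Phi$. With $\psi(u)=-\log M(1,e^{-u})$, we have
$$M(p,q)=\exp\{-V-\psi(W-V)\}\quad\text{where }p>0.$$
Both $\psi(u)$ and $u-\psi(u)=\log M(e^u,1)$ are nondecreasing, and neither is constant.

**Definition 2.1.** The divergence is *admissible* if $\psi$ is convex.

Total variation is admissible, since $M(a,b)=\min(a,b)$ and $\psi(u)=\max(u,0)$. For twice continuously differentiable $f$, we have $M(a,b)=\int_0^\infty\min(a,tb)f''(t)\,dt$. Hence
$$e^{-\psi(u)}=\int\min(1,e^{s-u})\,e^sf''(e^s)\,ds.$$
Convolution preserves log-concavity, so it suffices that $s\mapsto f''(e^s)$ be log-concave. This holds in each of the following cases.

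| Divergence | $f''(t)$, up to a positive factor |
|---|---|
| Jensen–Shannon | $1/(t(1+t))$ |
| Le Cam (triangular discrimination) | $(1+t)^{-3}$ |
| $\mathrm{KL}(p\,\Vert\,(p+q)/2)$ | $1/(t(1+t)^2)$ |
| $\alpha$-divergence, $0<\alpha<1$, including Hellinger | $t^{\alpha-2}$ |

**Stationary points.** Let $\theta=(\Sigma^{-1}m,\Sigma^{-1})$ be the natural parameter, which ranges over an open convex set. Total variation need not be differentiable, so we call $\theta_0$ *stationary* if
$$\liminf_{\theta\to\theta_0}\frac{D(\theta)-D(\theta_0)}{|\theta-\theta_0|}\ge0.$$
This includes every local minimum and every point where the gradient exists and vanishes.

**Coordinates.** Applying one invertible affine map to both $p$ and $q$ preserves $D$. We may therefore compute at $q=N(0,I)$. A line in natural parameters then has the form $q_t\propto qe^{-th}$, where
$$h(x)=c\cdot x+x^\top Sx-\operatorname{tr}S,\qquad \|h\|^2:=\mathbb E_qh^2=|c|^2+2|S|^2. \tag{1}$$
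Here $S$ is symmetric and $|S|$ is its Frobenius norm. We write $\Phi'[h]$ and $\Phi''[h]$ for the derivatives along this line at $t=0$.

The *natural gradient* is the polynomial $g$ of the form (1) such that $\mathbb E_q[gh]=\Phi'[h]$ for all $h$. We set $\|\nabla\Phi\|=\|g\|$. Throughout, $C,c_0,c_1$ denote positive absolute constants, and $C$ may change between lines.

## 3 On the Landscape of the Fitting Objective

### 3.1 Source of Uniqueness: Convexity after Centering

**Theorem 3.1.** *Let $p$ be log-concave and the divergence admissible. Then $\Phi(m,\Sigma)$ is convex in $m$, and*
$$t\longmapsto\min_m\Phi\big(m,\Sigma^{1/2}e^{tS}\Sigma^{1/2}\big)$$
*is convex for every $\Sigma\succ0$ and every symmetric $S$.*

*Consequently, suppose the mean is free and the covariance is unrestricted, diagonal, block diagonal or scalar. Any point at which the gradient of the resulting objective exists and vanishes is a global minimizer of that objective.*

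The mechanism is a weighted form of curvature. The overlap density $r=M(p,q)/F$ has curvature at least $\omega=\psi'(W-V)$. For total variation, $\omega$ vanishes wherever $p<q$, so no uniform lower bound is available. We show that nevertheless
$$\min_a\mathbb E_r[\omega(g-a)^2]\le\mathbb E_r|\nabla g|^2.$$
Pointwise curvature alone does not imply this inequality. The proof uses the fact that $\omega$ is a monotone function of the likelihood ratio.

### 3.2 Characterizing the Stationary Points

Convexity still permits flat directions, and Theorem 3.1 does not cover the corners of total variation. The next theorem handles both.

**Theorem 3.2.** *Let $p$ be log-concave and the divergence admissible. Then $D$ attains its minimum over Gaussians, and every stationary point is a global minimizer. If the minimum is positive, the minimizer is unique.*

*In particular, total variation and all the divergences in the table have exactly one stationary point $q^\star$.*

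The last sentence follows because these divergences vanish only at $q=p$. Positivity is needed in general: the admissible divergence $\int(p-2q)_+$ can vanish on an open set of Gaussians.

For Jensen–Shannon, $\Phi$ is continuously differentiable and has compact sublevel sets (Lemma B.1). Hence every gradient-flow trajectory converges to $q^\star$. The same holds for the output law of a population GAN with an optimal discriminator and generator $m+Az$, where $z\sim N(0,I)$ and $A$ starts invertible. Indeed, $A\mapsto AA^\top$ is a proper submersion onto the positive definite matrices.

**Corollary 3.3.** *Whenever the minimizer is unique, it is preserved by every affine map that preserves $p$.*

This is immediate from affine invariance. Thus $q^\star$ has the correct mean for every centrally symmetric log-concave target. It also has the correct correlations if the log-concave target is an affine image of a rotation-invariant law, of a product of identical symmetric laws, or of the uniform law on a simplex.

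Some condition on the divergence is necessary.

**Proposition 3.4.** *Fix distinct $\alpha_1,\alpha_2\in(0,1)$. For all large $d$, some positive combination of the $\alpha_1$- and $\alpha_2$-divergences has a non-global local minimum when $p$ is uniform on $[-1,1]^d$.*

## 4 Natural Gradient Descent Converges to the Best Gaussian

We now ask how long local search takes. A natural gradient step of size $\tau$ is
$$q^+\propto qe^{\tau g}. \tag{2}$$
In coordinates where $q=N(0,I)$,
$$g(x)=\mathbb E_r[\omega X]\cdot x+\tfrac12(x^\top Bx-\operatorname{tr}B),\qquad B=\mathbb E_r[\omega(XX^\top-I)].$$
Each step therefore needs weighted moments of the log-concave density $r$.

**Theorem 4.1.** *Let $p$ be log-concave. Suppose that $\psi$ is $C^2$, $\psi(0)=0$, $\varepsilon\le\psi'\le1-\varepsilon$ and $0\le\psi''\le1/\varepsilon$. Then every Gaussian satisfies*
$$\|\nabla\Phi\|^2\ge C^{-1}\varepsilon^{10}\min\{1,\Phi-\min\Phi\}. \tag{3}$$
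*Let $L\ge\max\{1,\Phi(q_0)\}$ and $\delta\in(0,1)$. With $\tau=c_0\varepsilon^3/L^2$, iteration (2) satisfies $\Phi(q_k)-\min\Phi\le\delta$ for all*
$$k\ge C\varepsilon^{-13}L^2\big(L+\log(1/\delta)\big).$$

To apply this to total variation or Jensen–Shannon, replace $\psi$ by
$$\psi_\varepsilon(u)=\varepsilon u+(1-2\varepsilon)\,\mathbb E\psi(u+\varepsilon Z),\qquad Z\sim N(0,1).$$

**Corollary 4.2.** *Let $p$ be log-concave and $0<\varepsilon<1/2$. Let the divergence be admissible and symmetric, scaled so that $M(1,1)=1$. From any Gaussian $q_0$, run (2) for $\psi_\varepsilon$, with $L=1+\log\frac1{1-D(q_0)}$ and $\tau$ as above. Then the original divergence satisfies*
$$D(q_k)\le\min D+4\varepsilon\qquad\text{for all }k\ge C\varepsilon^{-13}L^2\big(L+\log(1/\varepsilon)\big).$$

The dimension and the target enter only through $L$. Even an exponentially small initial overlap costs only polynomially many iterations.

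## 5 Discussion

Log-concavity of the target is enough to make Gaussian fitting globally well behaved in total variation and Jensen–Shannon divergence. The results have three main limitations. First, they concern population objectives, and Section 4 counts exact gradient evaluations rather than samples. Second, the exponent of $\varepsilon$ is not optimized, and we give no rate for unsmoothed total variation. Third, admissibility is a sufficient condition: Proposition 3.4 shows that it cannot simply be dropped, but does not show that it is necessary. Heavy-tailed models and nonlinear generators remain open.

## Appendix

Appendix A proves the inequalities for a smooth problem on a bounded domain. Appendix B removes these restrictions and proves the results of Sections 3 and 4.

## A Weighted Poincaré Toolkit

### A.1 Setup and Notation

In this appendix, $\Omega$ is an open ellipsoid. The functions $V:\mathbb R^d\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ are smooth and convex, with $0<\psi'<1$. We do not require $e^{-V}$ to be normalized. Set
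$$u=W-V,\qquad \rho=e^{-V-\psi(u)},\qquad \Phi(q)=-\log\int_\Omega\rho.$$
This setting is preserved by affine changes of variables, so we compute at $q=N(0,I)$. Let $\mathbb E$ and $\operatorname{Var}$ refer to $\rho$, normalized on $\Omega$. Define
$$\omega=\psi'(u),\quad \bar\omega=\mathbb E\omega,\quad \mu=\frac{\mathbb E[\omega x]}{\bar\omega},\quad \Gamma=\frac{\mathbb E[\omega(x-\mu)(x-\mu)^\top]}{\bar\omega}.$$
For scalar or vector functions, put $\mathcal V(g)=\min_a\mathbb E[\omega|g-a|^2]$. Writing $\psi''$ for $\psi''(u)$, we have
$$-\nabla^2\log\rho=(1-\omega)\nabla^2V+\omega I+\psi''\nabla u\nabla u^\top\succeq\omega I+\psi''\nabla u\nabla u^\top. \tag{4}$$
Along any smooth path of Gaussians,
$$\dot\Phi=\mathbb E[\omega\dot W],\qquad \ddot\Phi=\mathbb E[\omega\ddot W]+\mathbb E[\psi''\dot W^2]-\operatorname{Var}(\omega\dot W). \tag{5}$$

We use the following consequence of the weighted Reilly formula [11] and convexity of $\Omega$. If $\nu>0$ and $g$ are smooth on $\overline\Omega$, and $g$ has zero normal derivative, then
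$$\int_\Omega\frac{(\operatorname{div}(\nu\nabla g))^2}{\nu}\ge\int_\Omega\nu\Big(|\nabla^2g|^2-\nabla g^\top(\nabla^2\log\nu)\nabla g\Big). \tag{6}$$
All Neumann problems below have smooth positive coefficients. Standard elliptic theory therefore gives solutions that are smooth on $\overline\Omega$.

### A.2 The Weighted Inequality

**Lemma A.1.** *For every smooth $g$,*
$$\mathbb E|\nabla g|^2\ge\lambda\,\mathcal V(g),\qquad \lambda:=\frac2{1+\bar\omega\|\Gamma\|_{\rm op}},$$
*and $\lambda\ge1$.*

*Proof.* Define $\Psi$ by $e^{-\Psi(s)}=\int_s^\infty e^{-\psi}$. For $t>0$,
$$t\psi'(s)\le\psi(s+t)-\psi(s)<t.$$
Hence $\Psi'=e^{\Psi-\psi}$ satisfies $\psi'\le\Psi'<1$, and $\Psi''=\Psi'(\Psi'-\psi')\ge0$. So $\Psi$ satisfies the same hypotheses as $\psi$. Put
$$\nu=e^{-V-\Psi(u)},\qquad \chi=\Psi'(u),\qquad \delta=\chi-\omega\ge0.$$
Then $\rho=\chi\nu$, and (4) for $\Psi$ gives $-\nabla^2\log\nu\succeq\chi I+\chi\delta\,\nabla u\nabla u^\top$.

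The best constant in the lemma is the first positive Neumann eigenvalue $\lambda_1$ of
$$-\operatorname{div}(\rho\nabla g)=\lambda_1\omega\rho g.$$
Let $g$ be an eigenfunction. Then $\mathbb E[\omega g]=0$ and $\mathbb E|\nabla g|^2=\lambda_1\mathbb E[\omega g^2]$. Set $\ell=-\lambda_1\omega g$ and $y=\nabla u\cdot\nabla g$. Since $\nabla\log(\nu/\rho)=-\delta\nabla u$, we have
$$\operatorname{div}(\nu\nabla g)/\nu=\ell-\delta y.$$
Applying (6) with the auxiliary weight $\nu$ gives
$$\int\nu\big[(\ell-\delta y)^2-\chi\delta y^2\big]\ge\int\nu|\nabla^2g|^2+\int\rho|\nabla g|^2.$$
The bracket equals
$$\frac\chi\omega\ell^2-\delta\omega\Big(y+\frac\ell\omega\Big)^2.$$
The left side is therefore at most $\int\rho\,\ell^2/\omega=\lambda_1\int\rho|\nabla g|^2$. Thus
$$(\lambda_1-1)\int\rho|\nabla g|^2\ge\int\nu|\nabla^2g|^2. \tag{7}$$
This proves the inequality with constant $1$, for every $\psi$ satisfying our hypotheses. Applying it to linear functions gives $\bar\omega\|\Gamma\|_{\rm op}\le1$, so $\lambda\ge1$.

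Now apply the inequality with constant $1$ to $\Psi$ and to each $\partial_i g$. Since $\chi\nu=\rho$, it yields
$$\int\nu|\nabla^2g|^2\ge\int\rho\,|\nabla g-\mathbb E\nabla g|^2.$$
Testing the eigenvalue equation against $x-\mu$ gives $\mathbb E\nabla g=\lambda_1\mathbb E[\omega g(x-\mu)]$. By Cauchy–Schwarz,
$$|\mathbb E\nabla g|^2\le\lambda_1\bar\omega\|\Gamma\|_{\rm op}\,\mathbb E|\nabla g|^2.$$
Substituting both bounds in (7) gives $\lambda_1-1\ge1-\lambda_1\bar\omega\|\Gamma\|_{\rm op}$, that is, $\lambda_1\ge\lambda$. ∎

### A.3 Second Variation

**Lemma A.2.** *For every smooth $h$,*
$$\operatorname{Var}(\omega h)-\mathbb E[\psi''h^2]\le\frac{|\mathbb E[\omega\nabla h]|^2}{\bar\omega}+\frac{\mathcal V(\nabla h)}{1+\lambda}.$$
*The inequality is strict if $h=c\cdot x$ with $c\ne0$.*

*Proof.* Let $\mathcal Lg=\operatorname{div}(\rho\nabla g)/\rho$. Solve the Neumann problem $-\mathcal Lg=\omega h-\mathbb E[\omega h]$, and put $v=\nabla g$ and $y=\nabla u\cdot v$. Integration by parts, (6) and (4) give
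$$\begin{aligned}\operatorname{Var}(\omega h)&=2\mathbb E[\nabla(\omega h)\cdot v]-\mathbb E(\mathcal Lg)^2\\&\le\mathbb E\big[2\omega\nabla h\cdot v-\omega|v|^2-|\nabla v|^2+\psi''(2hy-y^2)\big].\end{aligned}$$
Use $2hy-y^2\le h^2$ and apply Lemma A.1 to each coordinate of $v$. The left side of the lemma is then at most
$$\mathbb E[\omega(2\nabla h\cdot v-|v|^2)]-\lambda\mathcal V(v).$$
Split $v$ and $\nabla h$ into their $\omega$-weighted means and their centered parts. Completing the square in each part gives the claim.

For $h=c\cdot x$, the last display is at most $\bar\omega|c|^2-\mathbb E[\omega|v-c|^2]$. The Neumann condition excludes $v\equiv c\ne0$. ∎

**Lemma A.3.** *Theorem 3.1 holds for the function $\Phi$ of this appendix, provided its sublevel sets are compact.*

*Proof.* Consider the path $W_t=\frac12|e^{tS}(x+tc)|^2-t\operatorname{tr}S+\frac d2\log2\pi$. At $t=0$, the derivative $\dot W$ is the polynomial $h$ in (1), and
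$$\ddot W=|c|^2+4c\cdot Sx+2|Sx|^2.$$
For $S=0$, (5) and Lemma A.2 show that the Hessian in the mean is positive definite. Hence the optimal mean is unique and depends smoothly on the covariance.

At that mean, $\mu=0$. Then (5) and Lemma A.2 give, for every $c$,
$$\ddot\Phi\ge\bar\omega\Big(2-\frac4{1+\lambda}\Big)\operatorname{tr}(S\Gamma S)\ge0.$$
Choose $-c$ to be the velocity of the optimal mean. Its acceleration contributes nothing, because the gradient in the mean vanishes. Any point of a covariance geodesic can be taken as the base point, so the profile $\varphi(t)=\min_m\Phi(m,\Sigma_t)$ is convex.

Finally, suppose the restricted gradient vanishes at $(m_0,\Sigma_0)$. Then $m_0$ is an optimal mean. Each listed covariance family contains the whole geodesic through any two of its points. Along such a geodesic,
$$\varphi(t)\le\Phi(m_0,\Sigma_t)=\varphi(0)+o(|t|)$$
for both signs of $t$. A convex function with this property is minimized at $0$. ∎

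**Lemma A.4.** *Let $h$ be as in (1). Put $\eta=\|\nabla\Phi\|/\bar\omega$ and $\zeta=\psi''+\omega(1-\omega)$. If $\eta\le1$, then*
$$\Phi''[h]\ge\bar\omega\Big(\frac{1-\bar\omega}2|S|^2-C\eta\|h\|^2\Big). \tag{8}$$
*For every $\eta$,*
$$\Phi''[h]\ge\mathbb E[\zeta h^2]+\bar\omega\|h\|^2-\mathbb E[\omega h^2]. \tag{9}$$

*Proof.* Along $q_t\propto qe^{-th}$, we have $\dot W=h$ and $\ddot W=\|h\|^2$. Inequality (9) follows from (5) and $\operatorname{Var}(\omega h)\le\mathbb E[\omega^2h^2]$.

The first formula in (5) gives $\eta^2=|\mu|^2+\frac12|\Gamma+\mu\mu^\top-I|^2$. Therefore
$$|\mu|\le\eta,\qquad \Gamma+\mu\mu^\top\preceq(1+2\eta)I. \tag{10}$$
Lemma A.2 gives
$$\frac{\Phi''[h]}{\bar\omega}\ge|c|^2+2|S|^2-|c+2S\mu|^2-4\,\frac{1+\bar\omega\|\Gamma\|_{\rm op}}{3+\bar\omega\|\Gamma\|_{\rm op}}\operatorname{tr}(S\Gamma S).$$
By (10), the right side is at least $\frac{2(1-\bar\omega)}{3+\bar\omega}|S|^2-C\eta\|h\|^2$. This implies (8). ∎

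## B Proofs of All Results in Sections 3 and 4

### B.1 Approximation

Let $K$ be the interior of $\{V<\infty\}$. Since $p$ is log-concave and integrable, $V(x)\ge a|x|-b$ for some $a>0$ and $b\in\mathbb R$. Put $\bar p=e^{b-a|x|}$.

For $n\ge a$, define $V_n$ by mollifying $\inf_y\{V(y)+n|x-y|\}$ with a symmetric kernel of radius $n^{-2}$. Then $V_n$ is smooth and convex, $V_n\ge a|x|-b$, and $V_n\to V$ pointwise. By convexity, the convergence is locally uniform on $K$, and the gradients are uniformly bounded on compact subsets of $K$.

Let $\psi_n(u)=\mathbb E\psi(u+Z/n)$. It is smooth and convex, with $0<\psi_n'<1$ and $\psi\le\psi_n\le\psi+1/n$. Let $\Phi_n$ be the objective of Appendix A for $V_n$, $\psi_n$ and the ball of radius $n$.

**Lemma B.1.** *The function $\Phi$ is continuous, and $\Phi_n\to\Phi$ locally uniformly. For each $\ell$, the sets $\{\Phi\le\ell\}$ and $\{\Phi_n\le\ell\}$ lie in one compact set of Gaussians. If $\psi$ is $C^1$, then so is $\Phi$, and $\nabla\Phi_n\to\nabla\Phi$ pointwise.*

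*Proof.* All the overlap integrands are bounded by $M(\bar p,q)\le M(1,1)(\bar p+q)$. If $q_n\to q$, the approximating integrands converge almost everywhere to $M(p,q)$. Dominated convergence proves the continuity, convergence and differentiability claims.

For compactness, take a sequence $q_j$ that leaves every compact set. Along a subsequence, there are sets $E_j$ with $\int_{E_j}\bar p\to0$ and $\int_{E_j^c}q_j\to0$:

- If the smallest standard deviation $\sigma_j$ tends to zero, take a slab of half-width $\sqrt{\sigma_j}$ around the mean, normal to that direction.
- If the mean or the largest variance diverges, take the complement of a ball whose radius grows sufficiently slowly.

Concavity and homogeneity give $\int_EM(\bar p,q)\le M(\int_E\bar p,\int_Eq)$. Apply this to $E_j$ and $E_j^c$. Since $M$ is continuous and vanishes on the axes, $\int M(\bar p,q_j)\to0$. So the sequence cannot remain in the stated sublevel sets. ∎

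**Proof of Theorem 3.1.** By Lemma B.1, both $\Phi_n$ and $\min_m\Phi_n$ converge pointwise to their counterparts for $\Phi$. The convexity in Lemma A.3 passes to these limits. The last paragraph of its proof then applies unchanged. ∎

### B.2 Curvature Survives the Limit

**Lemma B.2.** *Suppose $n_j\to\infty$, $q_j\to q$, $\|\nabla\Phi_{n_j}(q_j)\|\to0$ and $D(q)>0$. Then*
$$\liminf_j\ \min_{\|h\|=1}\Phi_{n_j}''[h]>0,$$
*where the derivatives are taken at $q_j$.*

*Proof.* Suppose not. After passing to a subsequence, there are unit directions $h_j$, with coefficients $(c_j,S_j)$, such that $\limsup\Phi_{n_j}''[h_j]\le0$.

Apply the affine maps that standardize $q_j$. These maps converge, so we may assume $q_j=q=N(0,I)$ while keeping the convergence properties of Section B.1. The normalized overlaps $r_j$ converge almost everywhere to $r=M(p,q)/F$, under a common exponentially decaying bound.

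Along a further subsequence, the weights $\omega_j$ converge weak-* in $L^\infty$ to some $\omega$. Convexity gives $\psi'_-(u)\le\omega\le\psi'_+(u)$ almost everywhere on $K$. Hence
$$T:=\omega e^{u-\psi(u)}=\omega M(p,q)/q$$
is, for almost every $x\in K$, a supergradient of $M(p(x),\cdot)$ at $q(x)$. The vanishing gradients imply
$$\int_KTq\,x=0,\qquad \int_KTq\,(xx^\top-I)=0. \tag{11}$$

*Step 1: $T$ cannot be almost everywhere constant on each side of a hyperplane through the origin.*

Suppose it is, with values $\kappa_+$ and $\kappa_-$, and first assume that $T$ is not almost everywhere zero. The measure $Tq$ on $K$ has barycenter $0$, so $0\in K$. The first equation in (11) also forces both $\kappa_\pm$ to be positive.

Let $R(e)\in(0,\infty]$ be the radial function of $K$. Take the trace of the second equation in (11) and use polar coordinates, together with
$$\int_0^R(d-s^2)s^{d-1}e^{-s^2/2}\,ds=R^de^{-R^2/2}.$$
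The right side is positive for finite $R$. Hence $R(e)=\infty$ for almost every direction, and $K=\mathbb R^d$. The first equation in (11) now gives $\kappa_+=\kappa_-$.

Thus in all cases $T$ equals a constant $\kappa$, with either $\kappa=0$ or $K=\mathbb R^d$. Integrating the supergradient inequality
$$M(p,p)\le M(p,q)+\kappa(p-q)$$
over $K$ gives $M(1,1)\le F(q)$. This contradicts $D(q)>0$.

*Step 2: the limit $\bar\omega=\mathbb E_r\omega$ lies in $(0,1)$.*

If $\bar\omega=0$, then $T=0$ almost everywhere on $K$. If $\bar\omega=1$, then $\omega=\psi'_+(u)=1$ almost everywhere on $K$. The function $s-\psi(s)$ is constant on the half-line $\{\psi'_+=1\}$, so $T$ is again constant. Both cases contradict Step 1.

*Step 3: no degenerate direction remains.*

By Step 2, $\eta_j\to0$, and (8) forces $S_j\to0$. Along a subsequence, $h_j\to c\cdot x$ with $|c|=1$. By (11), $\mathbb E_{r_j}[\omega_jh_j^2]\to\bar\omega$. Inequality (9) therefore gives
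$$\mathbb E_{r_j}[\zeta_jh_j^2]\to0.$$
Put $T_j=\omega_je^{u_j-\psi_{n_j}(u_j)}$. Then $T_j\to T$ as distributions on $K$, and
$$\nabla T_j=\zeta_j\,e^{u_j-\psi_{n_j}(u_j)}\nabla u_j.$$
On each compact subset of $K\cap\{c\cdot x\ne0\}$, the functions $r_jh_j^2$ are eventually bounded away from zero, while $u_j$ and $\nabla u_j$ are bounded. So $\nabla T_j\to0$ in $L^1$ there. Hence $T$ is constant on each of the convex sets $K\cap\{\pm c\cdot x>0\}$. This contradicts Step 1. ∎

### B.3 Proof of Theorem 3.2

A minimizer exists by Lemma B.1. Since $D\ge0$, it suffices to rule out a stationary point $\theta_0$ with $D(\theta_0)>0$ together with a global minimizer $\theta_1\ne\theta_0$. In this proof, gradients and flows are Euclidean in the natural parameter.

*Step 1: every stationary point with $D>0$ is a limit of nondegenerate local minima of $\Phi_n$.*

We argue for $\theta_0$. For each $s>0$, stationarity makes $\theta_0$ the strict minimizer of $\Phi+s|\theta-\theta_0|$ on a small closed ball. For large $n$, the function $\Phi_n+s|\theta-\theta_0|$ has a minimizer in the interior of that ball, and there $|\nabla\Phi_n|\le s$. A diagonal argument gives $z_n\to\theta_0$ with $\nabla\Phi_n(z_n)\to0$.

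By Lemma B.2, there are a neighborhood of $\theta_0$ and a constant $\kappa>0$ such that, on this neighborhood and for large $n$,
$$|\nabla\Phi_n|\le\kappa\quad\Longrightarrow\quad\nabla^2\Phi_n\succeq\kappa I.$$
Along the gradient flow from $z_n$, the gradient therefore decays at rate $\kappa$. The path has length at most $|\nabla\Phi_n(z_n)|/\kappa$, so it stays in the neighborhood. It converges to a nondegenerate local minimum, and these minima tend to $\theta_0$.

*Step 2: a connectedness argument.*

We choose distinct points $a_n,b_n$ as follows.

- If $D(\theta_1)=0$, let $a_n$ be the local minimum from Step 1 and let $b_n=\theta_1$.
- If $D(\theta_1)>0$, apply Step 1 to both $\theta_0$ and $\theta_1$. Label the two local minima so that $a_n$ has the larger value.

In both cases, for large $n$, the point $a_n$ is a nondegenerate local minimum and $\Phi_n(b_n)\le\Phi_n(a_n)$. Also $\liminf\Phi_n(a_n)\ge\Phi(\theta_0)$. On the segment $[a_n,b_n]$ we have $\Phi_n\le\ell$, for some $\ell$ independent of $n$.

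For large $n$, every critical point of $\Phi_n$ with value in $[\Phi_n(a_n),\ell]$ is a nondegenerate local minimum. Otherwise Lemma B.1 gives a convergent sequence of exceptions. Its limit has $D\ge D(\theta_0)>0$, contrary to Lemma B.2.

Run the gradient flow of $\Phi_n$ from each point of the segment. By compactness, each trajectory either falls below $\Phi_n(a_n)$ or converges to one of these local minima. Each such outcome holds on an open set of starting points. The points attracted to $a_n$ therefore form a subset of the segment that is both open and closed.

This subset contains $a_n$. It does not contain $b_n$, because $a_n$ is a strict local minimum and $\Phi_n(b_n)\le\Phi_n(a_n)$. This contradicts connectedness. ∎

### B.4 Proof of Proposition 3.4

Put $\beta_i=1-\alpha_i$, let $p_1$ be uniform on $[-1,1]$, and define
$$I_i(\sigma)=\int p_1^{\alpha_i}N(0,\sigma^2)^{\beta_i}.$$
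This tends to zero as $\sigma\to0$ and as $\sigma\to\infty$. With $z=\sqrt{\beta_i}/\sigma$, its derivative vanishes exactly when $\mathbb E[Z^2\mid|Z|\le z]=\beta_i$. The left side increases strictly from $0$ to $1$. So $I_i$ has a unique maximizer $\sigma_i$, and the corresponding values $z_1,z_2$ differ.

At the maximizer, $\sigma_i^2$ is the variance of the density proportional to $e^{-z_i^2x^2/2}$ on $[-1,1]$. This variance is strictly decreasing in $z_i$, so $\sigma_1\ne\sigma_2$.

Let $p=p_1^{\otimes d}$ and $F_i(q)=\int p^{\alpha_i}q^{\beta_i}$. By symmetry, for each $\sigma$ there is a $\gamma$ such that $-\log F_i-\gamma\log\det\Sigma$ has zero gradient at $N(0,\sigma^2I)$. The function $\log\det\Sigma$ is affine along covariance geodesics. Theorem 3.1 and the last paragraph of the proof of Lemma A.3 therefore show that $N(0,\sigma^2I)$ maximizes $F_i$ subject to $\det\Sigma=\sigma^{2d}$.

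Take $f(t)=\sum_iw_i(1-t^{\alpha_i})$, with $w_1=I_1(\sigma_1)^{-d}$ and $w_2=2I_2(\sigma_2)^{-d}$. Then $F=w_1F_1+w_2F_2$. Its maximum subject to $\det\Sigma=\sigma^{2d}$ is attained at $N(0,\sigma^2I)$ and equals
$$H(\sigma)=\Big(\frac{I_1(\sigma)}{I_1(\sigma_1)}\Big)^d+2\Big(\frac{I_2(\sigma)}{I_2(\sigma_2)}\Big)^d.$$
Hence every local maximum of $H$ gives a local minimum of $D$.

Fix a compact interval around $\sigma_1$ that excludes $\sigma_2$. As $d\to\infty$, the function $H$ tends to zero at its endpoints and is at most $1+o(1)$ on it, while $H(\sigma_1)\ge1$. So $H$ has an interior local maximum of value $1+o(1)$. Since $H(\sigma_2)\ge2$, this maximum is not global. ∎

### B.5 Proof of Theorem 4.1

*Step 1: curvature where the gradient is small.*

We first work with $\Phi_n$, whose weights lie in $[\varepsilon,1-\varepsilon]$. Assume $\eta\le1$ and write $h=c\cdot x+h_2$. By (10) and Lemma A.1,
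$$\mathbb E[\omega(c\cdot x)^2]\le\bar\omega(1+2\eta)|c|^2,$$
$$\mathbb E[\omega h_2^2]\le2\bar\omega\eta^2|S|^2+4\mathbb E|Sx|^2\le14\,\bar\omega|S|^2/\varepsilon.$$
The last step uses $1\le\omega/\varepsilon$. Substitute these bounds in (9), using $\zeta\ge\varepsilon\omega$ and
$$h^2\le(1+\varepsilon/2)(c\cdot x)^2+(3/\varepsilon)h_2^2.$$
This gives
$$\Phi_n''[h]/\bar\omega\ge\tfrac\varepsilon2|c|^2-42\varepsilon^{-2}|S|^2-2\eta\|h\|^2.$$
Inequality (8) gives
$$\Phi_n''[h]/\bar\omega\ge\tfrac\varepsilon2|S|^2-C\eta\|h\|^2.$$
Averaging with weight $\varepsilon^3/200$ on the first bound yields $\Phi_n''[h]/\bar\omega\ge(\varepsilon^4/400-C\eta)\|h\|^2$. Since $\bar\omega\ge\varepsilon$, a sufficiently small $c_1$ ensures that
$$\|\nabla\Phi_n\|\le c_1\varepsilon^5\quad\Longrightarrow\quad\Phi_n''[h]\ge\varepsilon^5\|h\|^2/800. \tag{12}$$

*Step 2: the gradient inequality.*

Run the natural gradient flow of $\Phi_n$, and put $G=\|g\|^2$. Differentiating the objective and the Fisher metric gives
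$$\dot\Phi_n=-G,\qquad \dot G=-2\Phi_n''[g]-\mathbb E_qg^3.$$
For every $h$ in (1),
$$|\mathbb E_qh^3|=|6c^\top Sc+8\operatorname{tr}S^3|\le C\|h\|^3. \tag{13}$$
Decrease $c_1$ if necessary. If $G(0)\le c_1^2\varepsilon^{10}$, then (12) and (13) give $\dot G\le-\varepsilon^5G/800$ at all times.

The flow stays in a compact set and has finite length, so it converges to a critical point. That point is a global minimizer by Lemma A.3. Therefore, at the starting point,
$$\Phi_n-\min\Phi_n=\int_0^\infty G\,dt\le800\,\varepsilon^{-5}G(0).$$
If instead $G(0)>c_1^2\varepsilon^{10}$, inequality (3) is immediate. So (3) holds for $\Phi_n$, and Lemma B.1 transfers it to $\Phi$.

*Step 3: discrete steps.*

Since $\psi''$ is bounded, (5) also holds for $\Phi$, with expectations under $r$. Let $\beta=\psi'(0)\in[\varepsilon,1-\varepsilon]$. Convexity gives $M(p,q)\le p^{1-\beta}q^\beta$. By Hölder's inequality, $\Phi\ge0$, and for every measurable $E$,
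$$r(E)\le e^{\Phi}q(E)^\varepsilon.$$
Gaussian quadratic polynomials satisfy $q(|h|>t\|h\|)\le Ce^{-t/C}$. Integrating the resulting tail bound under $r$ shows that, whenever $\Phi\le L$,
$$\mathbb E_rh^2\le CL^2\varepsilon^{-2}\|h\|^2.$$
By (5), it follows that
$$\|g\|\le CL/\varepsilon,\qquad \Phi''[h]\le CL^2\varepsilon^{-3}\|h\|^2.$$

For small $c_0$, the step has small Fisher norm $\tau\|g\|$. Hence $q_t\propto qe^{tg}$ is a nondegenerate Gaussian for $0\le t\le\tau$. The derivative of $\operatorname{Var}_{q_t}g$ is the third central moment of $g$, so (13) gives $\operatorname{Var}_{q_t}g\le2G$ on this interval.

As long as $\Phi(q_t)\le L$, its second derivative is thus at most $G/(2\tau)$, and its first derivative is at most $-G/2$. It therefore never exceeds $L$, and
$$\Phi(q^+)\le\Phi(q)-\tau G/2.$$
By (3), the gap $\Delta_k=\Phi(q_k)-\min\Phi$ satisfies
$$\Delta_{k+1}\le\Delta_k-C^{-1}\tau\varepsilon^{10}\min\{1,\Delta_k\}.$$
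Since $\Delta_0\le L$, the iteration bound follows. ∎

### B.6 Proof of Corollary 4.2

Symmetry makes the convex function $\psi(u)-u/2$ even, and its value at $0$ is $0$. Hence $M(a,b)\le\sqrt{ab}$.

Define $M_\varepsilon(a,b)=a\,e^{-\psi_\varepsilon(\log(a/b))}$. This function is concave because $\psi_\varepsilon''+\psi_\varepsilon'(1-\psi_\varepsilon')\ge0$, so it is the overlap of an admissible divergence. It has the form
$$M_\varepsilon=(ab)^\varepsilon\widetilde M^{\,1-2\varepsilon},\qquad e^{-\varepsilon}M\le\widetilde M\le M.$$
Using $M^2\le ab$ for the lower bound and the arithmetic–geometric mean inequality for the upper bound, we get
$$e^{-\varepsilon}M\le M_\varepsilon\le M+\varepsilon(a+b).$$
Therefore $e^{-\varepsilon}F\le F_\varepsilon\le F+2\varepsilon$.

The function $\psi_\varepsilon-\psi_\varepsilon(0)$ satisfies the hypotheses of Theorem 4.1. Subtracting the nonnegative constant $\psi_\varepsilon(0)$ changes neither the iterates nor the optimality gaps, and the resulting initial objective is at most $L$. Applying the theorem with $\delta=\varepsilon$ gives
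$$F(q_k)\ge F_\varepsilon(q_k)-2\varepsilon\ge e^{-2\varepsilon}\max F-2\varepsilon\ge\max F-4\varepsilon.$$
Since $D=1-F$, this is the claim. ∎
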